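# Gibbs classifiers of noisy planar images on completely connected graphs: sharp locality and run-time for weights of order $|i-j|^{-\alpha}$, $\alpha>3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum a posteriori classifier with finitely many ordered labels, quadratic data terms, and a convex pair prior on the completely connected graph of pixels of a planar image. The weights are nonrandom and at most a constant times $|i-j|^{-\alpha}$, where $\alpha>3$. The image is arbitrary and is observed in independent Gaussian, or comparably smooth, noise of any fixed positive level.

We prove that the window of radius $N$ around a pixel determines its label except with probability $O(N^{2-\alpha})$, and that this order is attained. In particular, we find the exact order of the boundary influence for ground states of the two-dimensional long-range Gaussian random field Ising model for every $\alpha>3$.

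For a square image of $n$ pixels the classifier is evaluated exactly in expected time $O(n)$ if $\alpha>4$, $O(n\ln n)$ if $\alpha=4$, and $O(n^{3-\alpha/2})$ if $3<\alpha<4$. These bounds are optimal, in the worst case over the weights, for exact algorithms that read the weights one at a time.

*2020 Mathematics Subject Classification.* Primary 60G60, 82B44; Secondary 62H30, 90C27.

## 1. Introduction

Greig, Porteous, and Seheult [1] evaluated the maximum a posteriori estimator of a binary image by a minimal cut. Zalesky [2] and Ishikawa [3] did the same for ordered labels. The models of [2] are defined on a completely connected graph, and the run-time proved there is cubic in the number $n$ of observations. Even the almost linear flow algorithms [4] need time $n^{2+o(1)}$ on such a graph.

Nevertheless, linear run-times are reported in [2, 5] for real images. The multiresolution algorithm of [5] solves the problem in a window twice, with the lowest and the highest labels outside it, and fixes the pixels at which the two answers agree. It is fast when small windows determine most labels. We ask whether this can be true when every pixel interacts with all the others.

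For two labels this is the problem of boundary influence in the random field Ising model at zero temperature. Aizenman and Wehr [6] proved that in the plane the influence of a boundary at distance $N$ tends to zero. Their theorem allows couplings $|i-j|^{-\alpha}$ with $\alpha>3$ but gives no rate. Dario, Harel, and Peled [7] obtained a negative power of $\ln\ln N$ for a broad class of spin systems. Aizenman and Peled [8] obtained a small power of $N$ for homogeneous couplings of finite range. Ding and Xia [9] and Aizenman, Harel, and Peled [10] proved exponential decay for nearest neighbor couplings, using the planarity of the interaction graph. For $2<\alpha\le3$, on the other hand, Ding, Huang, and Maia [11] proved long-range order at low temperature and weak disorder. To our knowledge, no power bound was known at weak disorder for couplings of unbounded range.

We find the exact order $N^{2-\alpha}$ for ground states in the whole range $\alpha>3$ (Theorem 1 and Corollary 13). The upper bound requires independent smooth noise, but no homogeneity of the weights or of the underlying image. We then determine the order of the expected cost of exact classification (Theorem 10 and Proposition 12). It is always of smaller order than the number of arcs.

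The proof has two parts. First we treat couplings of range $R$, with constants independent of $R$. The disagreement between two boundary conditions carries a bounded flow, and a quadratic energy of this flow is almost constant across some band of scales. In that band a statistically negligible shift of the noise destroys most of the disagreement. Then we restore the long arcs by a recursion over scales, which converges because $\alpha>3$.

The surface tension identity comes from [8], and the comparison of the disagreement sets of two shifted fields from [9]. The choice between two opposite shifts follows Pfister [12]. Monotone energies and cutoff estimates are customary in homogenization [13]. The algorithm combines the scheme of [5] with the gradual increase of precision used in smoothed analysis [14].

## 2. Description of the models

Let $V\subset\mathbb Z^2$ be a set of $n$ pixels. We write $|x|$ for the maximum norm and put $\Lambda(x,N)=\{y\in\mathbb Z^2:|y-x|\le N\}$. The labels form a set $\mathcal M=\{m(0)<\dots<m(k)\}$ of real numbers. Given real features $f_i$, the classifier $\widehat{\mathbf m}$ minimizes

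$$U(\mathbf m)=\sum_{i\in V}\lambda_i(f_i-m_i)^2+\sum_{i\ne j}\beta_{i,j}\,\varphi(m_i-m_j),\qquad \mathbf m\in\mathcal M^V,$$

where $\lambda_i>0$ and $\varphi$ is convex. The functions $\varphi(x)=x^2$ and $\varphi(x)=|x|$ give the Gaussian and exponential priors of [2]. Among several minimizers we take the coordinatewise smallest one. We assume throughout that:

**(A)** The weights are nonrandom and $0\le\beta_{i,j}\le\beta|i-j|^{-\alpha}$, where $\alpha>3$.

**(B)** For some $\sigma>0$ the variables $g_i=\lambda_if_i/\sigma$ are independent and have positive densities $p_i$ such that $\ln p_i(x)+x^2/2$ is convex.

Constants $c,C>0$ depend only on $\alpha,\beta,\sigma,\mathcal M,\varphi$ and may change from line to line.

*Remark 1.* Condition (B) holds if $f_i=\mu_i+\sigma_i\xi_i$, where the $\xi_i$ are independent standard Gaussian variables, $\lambda_i\sigma_i\ge\sigma$, and the image $\mu$ is arbitrary. A random image independent of the noise is covered by conditioning. Discrete features and the data terms $|f_i-m_i|$, also considered in [2], are not covered.

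We say that the window $\Lambda(i,N)$ *determines* the pixel $i$ if minimization of $U$ over the labels in the window gives the same label at $i$ for every choice of labels outside it. This label is then $\widehat m_i$.

**Theorem 1.** *Assume* (A) *and* (B), *and let $i\in V$, $N\ge1$, $\delta>0$.*

(i) *The probability that $\Lambda(i,N)$ does not determine $i$ is at most $CN^{2-\alpha}$.*

(ii) *The probability that $\widehat m_i$ can be altered by changing each of the numbers $\lambda_jf_j$, $j\in V$, by at most $\delta$ is at most $C\delta$.*

**Networks.** A *network* with parameter $\kappa$ consists of:

- a finite set $\Omega$ of nodes, each located at a pixel, with at most $\kappa$ nodes per pixel;
- symmetric capacities $0\le J_{uv}\le\kappa(1+|u-v|)^{-\alpha}$, where $|u-v|$ is the distance between the locations and $J_{uu}=0$;
- fields $h_u=b_u+w_ug_i$, where $i$ is the location of $u$, the numbers $b_u\in\mathbb R$ and $w_u\in[1,\kappa]$ are nonrandom, and the $g_i$ satisfy (B).

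A set of pixels also denotes the set of nodes located there. Put $h(S)=\sum_{u\in S}h_u$, and similarly for other functions, and $J(S,S')=\sum_{u\in S,v\in S'}J_{uv}$. The energy of $S\subseteq\Omega$ is

$$H(S)=J(S,\Omega\setminus S)-h(S).$$

It is submodular: $H(S\cap S')+H(S\cup S')\le H(S)+H(S')$.

In statements about networks, constants depend only on $\alpha$ and $\kappa$. Since $\alpha>3$,

$$\sum_v(1+|u-v|)J_{uv}\le C,\qquad \sum_{v:\,|u-v|>R}J_{uv}\le CR^{2-\alpha}\quad(R\ge1).\tag{1}$$

Let $J^R$ be obtained from $J$ by deleting the arcs longer than $R$. Deleting arcs, adding a nonrandom field, and freezing some nodes at nonrandom values all produce networks with the same $\kappa$. Frozen nodes are absorbed into the $b_u$.

**Proposition 2.** *Put $S(\mathbf m)=\{(i,l):m_i\ge m(l)\}\subseteq V\times\{1,\dots,k\}$. There is a network on $V\times\{1,\dots,k\}$, with $\kappa\le C$, for which $H(S(\mathbf m))$ is a positive multiple of $U(\mathbf m)$ up to a term independent of $\mathbf m$. Whatever labels are prescribed at some pixels, every minimizer of $H$ over the remaining nodes has the form $S(\mathbf m)$.*

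*Proof.* We follow [2, 3]. Put $x_i(l)=\mathbb 1_{(m_i\ge m(l))}$ and $a_l=m(l)-m(l-1)$. Up to a constant, the data term at $i$ equals

$$\sum_l\lambda_ia_l\big(m(l)+m(l-1)-2f_i\big)x_i(l).$$

Taking differences in both arguments writes $\varphi(m_i-m_j)$ as an affine function minus $\sum_{l,t}\gamma_{l,t}x_i(l)x_j(t)$, where $\gamma_{l,t}\ge0$ by convexity. Extend these formulas to all Boolean vectors and add the penalty $P\sum_{i}\sum_{l<k}x_i(l+1)(1-x_i(l))$.

Suppose the variables at a free pixel $i$ are unordered, and replace them by $\mathbb 1_{(2f_i>m(l)+m(l-1))}$. The data term does not increase, the penalty drops by at least $P$, and the pair terms change by at most $C$. Hence a sufficiently large constant $P$ excludes unordered minimizers.

Finally, use $-2xy=|x-y|-x-y$ for Boolean $x,y$, and divide the energy by $2\sigma\min_la_l$. □

For $Y,Z\subseteq\Omega$, let $S_Y^Z(J,h)$ be the smallest minimizer of $H$ among the sets that agree with $Z$ outside $Y$. It exists by submodularity. Put

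$$S_Y^-=S_Y^\varnothing,\qquad S_Y^+=S_Y^\Omega,\qquad D_Y=S_Y^+\setminus S_Y^-.$$

These sets depend only on the fields in $Y$. We need a version of the usual monotonicity [5, 15] that allows arcs to be deleted.

**Proposition 3.** *Let $S=S_Y^Z(J,h)$ and $S'=S_{Y'}^{Z'}(J',h')$, where $Y'\subseteq Y$ and $0\le J'\le J$. Put*

$$\eta_u(S)=\sum_v(J_{uv}-J'_{uv})\big(2\cdot\mathbb 1_S(v)-1\big).$$

(i) *If $h'\ge h+\eta(S)$ on $Y'$ and $S\setminus Y'\subseteq Z'$, then $S\subseteq S'$.*

(ii) *If $h'\le h+\eta(S)$ on $Y'$ and $Z'\setminus Y'\subseteq S$, then $S'\subseteq S$.*

*Proof.* Let $H'$ be the energy for $(J',h')$. In case (i) the set $F=S\setminus S'$ lies in $Y'$, and the hypothesis gives

$$H'(S\setminus F)-H'(S)\ge H(S\setminus F)-H(S).$$

If $F\neq\varnothing$, the right side is positive. Submodularity then gives $H'(S'\cup F)<H'(S')$, which is impossible.

In case (ii) the set $F=S'\setminus S$ lies in $Y'$, and $H'(S\cup F)-H'(S)\ge H(S\cup F)-H(S)\ge0$. Hence $H'(S'\setminus F)\le H'(S')$, so $F=\varnothing$. □

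In particular, $S_Y^Z$ increases with $h$ and $Z$, and

$$S_{Y'}^-\subseteq S_Y^Z\subseteq S_{Y'}^+\qquad\text{if }Y'\subseteq Y.\tag{2}$$

**Proposition 4.** *Let $B$ consist of at most $L^2$ pixels, and put $g^t=g+t\mathbb 1_B$. There is a measurable sign $\varsigma=\varsigma(g)$ such that, for all measurable $\Phi\ge0$ and all $t\ge0$,*

$$\mathsf E\,\Phi(g^{\varsigma t})\le2e^{L^2t^2/2}\,\mathsf E\,\Phi(g).\tag{3}$$

*Moreover,*

$$\mathsf E\,\Phi(g)\le L\,\mathsf E\int_{\mathbb R}\Phi(g^t)\,dt.\tag{4}$$

*Proof.* Let $p$ be the joint density. The function $t\mapsto\ln p(g^t)+L^2t^2/2$ is convex. Put $\varsigma=1$ if its right derivative at zero is nonnegative, and $\varsigma=-1$ otherwise. Then $p(g^{\varsigma t})\ge e^{-L^2t^2/2}p(g)$ for all $t\ge0$. A change of variables on each of the sets $\{\varsigma=\pm1\}$ gives (3). The same bound gives $\int p(g^t)\,dt\ge p(g)/L$, which implies (4). □

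## 3. Locality of optimal classifiers

**Networks of finite range.** It is essential that the constant in the following result does not depend on $R$.

**Proposition 5.** *For every $s>0$ there is $C_s$ such that every network with $J=J^R$, $R\ge1$, satisfies*

$$\mathsf P\big(u\in D_{\Lambda(u,N)}\big)\le C_sR^2(R/N)^s\qquad(u\in\Omega,\ N>0).$$

We may assume that $R$ is an integer. Fix a center, take it as the origin, and write $\Lambda(N)=\Lambda(0,N)$, $N\ge1$. Put

$$W=\Lambda(2N)\setminus\Lambda(N),\qquad W'=\{x:1.2N\le|x|\le1.8N\}.$$

For $a,b\in\{0,1\}$, let $H^{ab}$ be the minimum of $H(S)$ subject to $\mathbb 1_S=a$ on $\Lambda(N)$ and $\mathbb 1_S=b$ outside $\Lambda(2N)$. The surface tension is

$$\tau=H^{10}+H^{01}-H^{00}-H^{11}.$$

Put $G_Y=H(S_Y^-)-H(S_Y^+)$. Both terms are minima of finitely many affine functions of $g$. Hence, for a shift on a set of pixels $B\subseteq Y$,

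$$\frac d{dt}G_Y(g^t)=w\big(D_Y(g^t)\cap B\big)\quad\text{for almost all }t.\tag{5}$$

Take $Y=\Lambda(2N)$ and $B=\Lambda(N)$. Then $G_Y(g^t)$ equals $H^{00}-H^{01}$ for large negative $t$ and $H^{10}-H^{11}$ for large positive $t$. The integral of (5) is therefore $\tau$. Thus $\tau\ge0$ and, by (4),

$$\mathsf E\,|D_{\Lambda(2N)}\cap\Lambda(N)|\le3N\,\mathsf E\tau.\tag{6}$$

Until the end of the proof of Proposition 5 we write $S^\pm=S_W^\pm$ and $D=D_W$. All nodes outside $W$ belong to $D$. For $u\in D$ put

$$q_u=h_u+J(u,S^-)-J(u,\Omega\setminus S^+).$$

For every $F\subseteq D$,

$$\begin{aligned}H(S^-\cup F)-H(S^-)&=J(F,D\setminus F)-q(F),\\ H(S^+\setminus F)-H(S^+)&=J(F,D\setminus F)+q(F).\end{aligned}\tag{7}$$

A *flow* is an antisymmetric function $\theta:D\times D\to[-1,1]$. Its *excess* at $u$ is

$$z_u(\theta)=\sum_{v\in D}J_{uv}\theta_{uv}-q_u.$$

**Lemma 6.** *There is a flow with zero excess on $D\cap W$. There is also a family of weighted paths in $D$, from $\Lambda(N)$ to the complement of $\Lambda(2N)$, of total weight $\tau$, such that:*

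(i) *the paths using an arc $(u,v)$ have total weight at most $2J_{uv}$;*

(ii) *the paths meeting a set $F\subseteq D\cap W$ have total weight at most $J(F,D\setminus F)-|q(F)|$.*

*Proof.* We use Gale's theorem [16]. Outflows prescribed at some nodes of an undirected network are realizable if and only if, for every set of these nodes, the absolute value of its total outflow is at most the capacity of its boundary.

Contract the nodes of $\Lambda(N)$ to one node $X$. Prescribe the outflow $q_u$ at $u\in D\cap W$ and $q(X)+y$ at $X$, where

$$H^{11}-H^{01}\le y\le H^{10}-H^{00}.$$

By (7), Gale's condition for $F\subseteq D\cap W$ follows from the optimality of $S^\pm$. For $X\cup F$ it follows from the definitions of $H^{10}$ and $H^{01}$. So both endpoints of this interval of length $\tau$ are realized by flows $\theta',\theta''$, the first for the right endpoint.

The difference $J(\theta'-\theta'')$ is conserved on $D\cap W$ and has outflow $\tau$ at $X$. Decompose it into paths and cycles and discard the cycles. The weight on an arc $(u,v)$ is at most $J_{uv}(1-\theta''_{uv})$, which proves (i). The sum of this bound over the arcs leaving $F$ is $J(F,D\setminus F)-q(F)$, and over the arcs entering $F$ it is $J(F,D\setminus F)+q(F)$. A path that meets $F$ both enters and leaves it, which proves (ii). □

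Below, a tilde marks objects computed for the shifted variables $\tilde g=g^t$.

**Lemma 7.** *If the shift is made on $B\subseteq W$, the paths meeting $F=D\setminus\tilde D$ have total weight at most $|G_W(\tilde g)-G_W(g)|$.*

*Proof.* Let the index 1 refer to the smaller of $g,\tilde g$ and the index 2 to the larger. Submodularity and the order of the fields give

$$H_1(S_1^+\cap S_2^-)+H_2(S_1^+\cup S_2^-)\le H_1(S_1^+)+H_2(S_2^-).$$

Consequently,

$$\big[H_1(S_1^+\cap S_2^-)-H_1(S_1^-)\big]+\big[H_2(S_1^+\cup S_2^-)-H_2(S_2^+)\big]\le|G_W(\tilde g)-G_W(g)|.$$

Both brackets are nonnegative. By (7), the first equals $J(F,D\setminus F)-q(F)$ if $t>0$, and the second equals $J(F,D\setminus F)+q(F)$ if $t<0$. Apply Lemma 6(ii). □

It remains to control the paths in $D\cap\tilde D$. An *edge* is a pair $e=(u,v)$ with $J_e>0$, taken with one fixed orientation. Put $c_e=(1+|u-v|)J_e$. For a function $\phi$ on nodes write $\nabla_e\phi=\phi_u-\phi_v$ and $\bar\phi_e=(\phi_u+\phi_v)/2$. Define

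$$\mathcal E(r)=\min_\theta\Big\{\frac12\sum_ec_e\theta_e^2+r\sum_{u\in D\cap W'}|z_u(\theta)|\Big\},$$

where $e$ runs over the edges in $D$ with an end in $W'$. This function is nondecreasing in $r$. By Lemma 6 and (1),

$$0\le\mathcal E(r)\le C|D\cap W'|.\tag{8}$$

Fix integers $\ell\ge R$ and $M\ge2$, and put $r=\ell/M$. Let $\theta$ attain $\mathcal E(\ell)$; it is unique on the edges in the sum. Write $z=z(\theta)$. By the minimax theorem there is a function $\pi$, supported on $D\cap W'$ and satisfying $|\pi|\le r$, such that

$$\mathcal E(r)=\min_{\theta'}\Big\{\frac12\sum_ec_e(\theta'_e)^2-\sum_u\pi_uz_u(\theta')\Big\}.$$

We take the $\pi$ of least Euclidean norm, so that it is a measurable function of $g$.

Up to a constant, the last expression in braces is $\sum_eQ_e(\theta'_e)$, where $Q_e(y)=\frac12c_ey^2-J_ey\nabla_e\pi$. Put

$$\Gamma_e=Q_e(\theta_e)-\min_{|y|\le1}Q_e(y)\ge0.$$

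Evaluating the braces at $\theta$ gives

$$\sum_e\Gamma_e\le\mathcal E(\ell)-\mathcal E(r)-(\ell-r)\sum_{u\in D\cap W'}|z_u|.$$

Define the *defect* $d_u=\ell|z_u|+\sum_{e\ni u}\Gamma_e$ for $u\in D\cap W'$, and $d_u=0$ elsewhere. Then

$$d(W')\le2\big(\mathcal E(\ell)-\mathcal E(\ell/M)\big).\tag{9}$$

The next lemma shows that, where the defect is small, little of $D$ survives a shift of order $1/\ell$.

**Lemma 8.** *Let the shift be made on $B=\Lambda(x,6\ell)\subseteq W'$, with $|t|=\varepsilon/\ell$ and $0<\varepsilon\le1$. Put $A=D\cap\tilde D$. Then*

$$\varepsilon^2|A\cap\Lambda(x,2\ell)|\le C\Big(d(B)+\tilde d(B)+\frac{|A\cap B|}M\Big).$$

*Proof.* The statement is symmetric in $g$ and $\tilde g$, so let $t>0$. Then $A=S^+\setminus\tilde S^-$. Put $\Delta=d(B)+\tilde d(B)$, $a=|A\cap B|$, and $\zeta=\tilde\theta-\theta$ on $A\times A$.

For $u\in D$ extend the flow by $\theta_{uv}=-1$ if $v\in S^-$ and $\theta_{uv}=1$ if $v\notin S^+$. Then $z_u=\sum_{v\in\Omega}J_{uv}\theta_{uv}-h_u$. Extend $\tilde\theta$ in the same way. If $u\in A$ and $v\notin A$, then $v\notin S^+$ or $v\in\tilde S^-$, and in either case $\theta_{uv}\ge\tilde\theta_{uv}$. Thus, for $u\in A\cap B$,

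$$\sum_{v\in A}J_{uv}\zeta_{uv}=\nu_u+\tilde z_u-z_u,\qquad \nu_u:=tw_u+\sum_{v\notin A}J_{uv}(\theta_{uv}-\tilde\theta_{uv})\ge t.$$

In the rest of the proof all sums run over nodes or edges in $A\cap B$. Since $R\le\ell$, every $\phi$ vanishing outside $\Lambda(x,5\ell)$ satisfies

$$\sum_eJ_e\zeta_e\nabla_e\phi=\sum_u\phi_u(\nu_u+\tilde z_u-z_u).\tag{10}$$

We also have $|\zeta|\le2$, $\sum_ec_e\le Ca$, and $\sum_u|\tilde z_u-z_u|\le\Delta/\ell$.

Choose $1/\ell$-Lipschitz functions $\chi,\psi:\mathbb Z^2\to[0,1]$. Let $\chi$ equal one on $\Lambda(x,4\ell)$ and vanish outside $\Lambda(x,5\ell)$. Let $\psi$ equal one on $\Lambda(x,2\ell)$ and vanish outside $\Lambda(x,3\ell)$. Then $J_e|\nabla_e\chi|$ and $J_e|\nabla_e\psi|$ are at most $c_e/\ell$. Taking $\phi=\chi$ in (10), we obtain

$$\sum_u\chi_u\nu_u\le(Ca+\Delta)/\ell.\tag{11}$$

Put $\omega=\tilde\pi-\pi$, so that $|\omega|\le2r$. Use the point $y=(\theta_e+\tilde\theta_e)/2$ in the definitions of both $\Gamma_e$ and $\tilde\Gamma_e$. This gives

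$$\tfrac14c_e\zeta_e^2\le\Gamma_e+\tilde\Gamma_e+\tfrac12J_e\zeta_e\nabla_e\omega.$$

Now $\bar\chi_e\nabla_e\omega=\nabla_e(\chi\omega)-\bar\omega_e\nabla_e\chi$. By (10) with $\phi=\chi\omega$, by (11), and by the positivity of $\nu$,

$$\sum_e\bar\chi_eJ_e\zeta_e\nabla_e\omega\le Cr(a+\Delta)/\ell.$$

The last two inequalities imply

$$\sum_e\bar\chi_ec_e\zeta_e^2\le C(\Delta+a/M).\tag{12}$$

Finally take $\phi=\psi^2$ in (10) and put $\Sigma=\sum_u\psi_u^2$. We have $\nabla_e(\psi^2)=2\bar\psi_e\nabla_e\psi$ and $\sum_ec_e\bar\psi_e^2\le C\Sigma$. Moreover, $\bar\chi_e=1$ whenever $\bar\psi_e\ne0$. The Cauchy–Schwarz inequality and (12) yield

$$\varepsilon\Sigma\le2\sum_ec_e\bar\psi_e|\zeta_e|+\Delta\le C\sqrt{\Sigma\,(\Delta+a/M)}+\Delta.$$

Hence $\varepsilon^2\Sigma\le C(\Delta+a/M)$, and $\Sigma\ge|A\cap\Lambda(x,2\ell)|$. □

*Proof of Proposition 5.* Let $0<\varepsilon\le1/2$, $M=\lceil\varepsilon^{-3}\rceil$, and $N\ge100RM^M$. The right sides of (9) telescope over $\ell=RM,RM^2,\dots,RM^M$. By (8), one of these nonrandom scales satisfies

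$$\mathsf E\,d(W')\le\frac CM\,\mathsf E|D\cap W'|.\tag{13}$$

Fix this $\ell$, and consider the points $x\in\ell\mathbb Z^2$ with $1.3N\le|x|\le1.7N$. The squares $B_x=\Lambda(x,6\ell)$ lie in $W'$ and have bounded overlap. Let $\tau_x$ be the total weight of the paths of Lemma 6 that meet $\Lambda(x,\ell)$.

Steps of a path have length at most $\ell$. So for each multiple $y$ of $\ell$ in $[1.3N,1.7N]$, the path has a node with norm in $[y,y+\ell)$, and this node lies in some $\Lambda(x,\ell)$ with $|x|=y$. Therefore

$$N\tau\le3\ell\sum_x\tau_x.\tag{14}$$

For a given $x$, shift $g$ on $B_x$ by $\varsigma\varepsilon/\ell$, with the sign of Proposition 4. The paths meeting $D\setminus\tilde D$ are controlled by Lemma 7 and (5). Any other path counted in $\tau_x$ lies in $A=D\cap\tilde D$, and its arcs starting in $\Lambda(x,2\ell)$ have total length at least $\ell$. By Lemma 6(i) and (1), these other paths have total weight at most $C|A\cap\Lambda(x,2\ell)|/\ell$. Lemma 8 now gives

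$$\ell\tau_x\le C\ell\int_0^{\varepsilon/\ell}|D(g^{\varsigma t})\cap B_x|\,dt+\frac C{\varepsilon^2}\Big(d(B_x)+\tilde d(B_x)+\frac{|D\cap B_x|}M\Big).$$

The square $B_x$ has at most $(13\ell)^2$ pixels and the shifts are at most $1/\ell$. So by (3) the shifts increase expectations by at most a constant factor. Summing over $x$ and using (13) and (14), we find

$$N\,\mathsf E\tau\le C\Big(\varepsilon+\frac1{\varepsilon^2M}\Big)\mathsf E|D\cap W'|\le C\varepsilon\,\mathsf E|D\cap W'|.\tag{15}$$

Put $I(N)=\sup_x\mathsf E|D_{\Lambda(x,2N)}\cap\Lambda(x,N)|$. The set $W'$ is covered by a bounded number of squares $\Lambda(x,N/16)$ with $\Lambda(x,N/8)\subseteq W$. By (2), $\mathsf E|D\cap W'|\le CI(N/16)$. Since the center was arbitrary, (6) and (15) give

$$I(N)\le C\varepsilon\,I(N/16)\qquad(N\ge100RM^M).$$

Choose $\varepsilon$ so that $C\varepsilon\le16^{-s}$. Iterate until the argument is below $100RM^M$, where $I\le C_sR^2$ trivially. This gives $I(N)\le C_sR^2(R/N)^s$. The probability in the proposition is at most $I(N/2)$, which proves the claim for $N\ge200RM^M$. For smaller $N$ it holds after enlarging $C_s$. □

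**Completely connected networks.** Let $\rho(N)$ be the supremum of $\mathsf P(u\in D_{\Lambda(u,N)})$ over all networks with the given $\alpha,\kappa$ and over all their nodes. By (2), $\rho$ is nonincreasing. Write $S(h)$ for the smallest unconstrained minimizer.

**Proposition 9.** *We have $\rho(N)\le C/N$ for $N\ge1$. For every network, node $u$, and $\delta>0$,*

$$\mathsf P\big(u\in S(h+\delta)\setminus S(h)\big)\le C\delta.\tag{16}$$

*Proof.* Put $K_j=1+\sum_{0\le i<j}2^i\rho(2^i)$. We first show that, if all nodes lie in $\Lambda(u,2^j)$, then

$$\mathsf P\big(u\in S(h+\delta)\setminus S(h)\big)\le C\delta K_j.\tag{17}$$

Since $w\ge1$, it suffices to raise all the variables $g$ by $\delta$. We do so successively on $\Lambda(u,1)$ and on the rings $B=\Lambda(u,2^{i+1})\setminus\Lambda(u,2^i)$, $0\le i<j$. Earlier shifts are absorbed into $b$.

Let $\Phi(g)$ indicate that $u$ enters the minimizer at the step for the ring $B$. By monotonicity, $\int\Phi(g^t)\,dt\le\delta$. By (2), this integral vanishes unless $u\in D_{\Lambda(u,2^i)}$, an event that does not depend on the variables in $B$. Thus (4) gives $\mathsf E\Phi\le C2^i\rho(2^i)\delta$. The step for $\Lambda(u,1)$ likewise contributes at most $C\delta$. This proves (17).

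Fix $\gamma$ with $1<\gamma<\alpha-2$. Let $N=2^j$, $Y=\Lambda(u,N)$, and $R=N^{\gamma/(\alpha-2)}$. By (1) and Proposition 3, with $T=CN^{-\gamma}$,

$$D_Y\subseteq S_Y^+(J^R,h+T)\setminus S_Y^-(J^R,h-T).$$

Apply (17) to the two truncated networks obtained by freezing the nodes outside $Y$. Then apply Proposition 5 with $s$ large. We obtain

$$\rho(N)\le C_sR^2(R/N)^s+CTK_j\le CN^{-\gamma}K_j.$$

Hence $K_{j+1}\le(1+C2^{-(\gamma-1)j})K_j$, so the sequence $K_j$ is bounded. Both assertions follow. □

Applying (16) with frozen nodes, we get for every nonrandom $Y$

$$\mathsf P\big(u\in S_Y^+(J,h+\delta)\setminus S_Y^-(J,h-\delta)\big)\le\mathsf P(u\in D_Y)+C\delta.\tag{18}$$

*Proof of Theorem 1.* Statement (ii) follows from Proposition 2, monotonicity, and (16). By (2), statement (i) follows from the bound

$$\rho(N)\le CN^{2-\alpha}.\tag{19}$$

To prove (19), we show that the field produced by arcs of intermediate length is almost nonrandom. We may assume that $N$ is large. Put

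$$Y=\Lambda(u,N),\qquad Y'=\Lambda(u,N/4),\qquad R=N^{1-1/(4\alpha)},\qquad L=\lfloor\sqrt N\rfloor.$$

Define sets $\underline S$ and $\overline S$ as follows. A node $v\in\Lambda(u,N/2)$ belongs to $\underline S$ if $v\in S^-_{\Lambda(v,L)}$, and to $\overline S$ if $v\in S^+_{\Lambda(v,L)}$. All other nodes belong to $\overline S$ and not to $\underline S$. By (2),

$$\underline S\subseteq S_Y^-\subseteq S_Y^+\subseteq\overline S.$$

Let $\eta$ be as in Proposition 3, with $J'=J^R$. It is an increasing function of the set. For $v\in Y'$, (1) and Proposition 9 give

$$\mathsf E\eta_v(\overline S)-\mathsf E\eta_v(\underline S)\le C\rho(L)R^{2-\alpha}+CN^{2-\alpha}\le CN^{2-\alpha}.$$

Partition $\Lambda(u,N/2)$ by a grid of squares of side $L$. There are at most $C(N/L)^2$ squares. The contribution of one square to $\eta_v(\overline S)$ has absolute value at most $CL^2R^{-\alpha}$, and depends only on the variables in the concentric square of side $3L$. The contributions therefore split into nine families, each consisting of independent variables. Hoeffding's inequality gives

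$$\mathsf P\big(|\eta_v(\overline S)-\mathsf E\eta_v(\overline S)|>N^{2-\alpha}\big)\le18\exp\Big\{-c\,\frac{N^2}{L^2}\Big(\frac RN\Big)^{2\alpha}\Big\}\le18e^{-c\sqrt N}.$$

The same holds for $\underline S$.

Put $b'=\mathsf E\eta(\underline S)$ and $\delta=CN^{2-\alpha}$. Outside an event of probability $CN^2e^{-c\sqrt N}$, both $\eta(S_Y^-)$ and $\eta(S_Y^+)$ are within $\delta$ of $b'$ throughout $Y'$. Proposition 3 then gives

$$D_Y\subseteq S_{Y'}^+(J^R,h+b'+\delta)\setminus S_{Y'}^-(J^R,h+b'-\delta).$$

The field $b'$ is nonrandom, so (18) and Proposition 5 apply to $(J^R,h+b')$. Hence

$$\mathsf P(u\in D_Y)\le CN^2e^{-c\sqrt N}+C_sR^2(4R/N)^s+C\delta.$$

For $s$ large this is at most $CN^{2-\alpha}$. □

## 4. Evaluation of optimal classifiers

Let $V$ be a square with $n\ge4$ pixels. We count arithmetic operations and comparisons of real numbers, and readings of single weights. Put

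$$t_\alpha(n)=\begin{cases}n,&\alpha>4,\\ n\ln n,&\alpha=4,\\ n^{3-\alpha/2},&3<\alpha<4.\end{cases}$$

This is the order of $n\sum_NN^{4-\alpha}$, where $N$ runs over the powers of two below $\sqrt n$.

**The algorithm.** Let $(J,h)$ be the network of Proposition 2, and put $\widehat S=S(\widehat{\mathbf m})$. Let $(J^N,h^N)$ be the network obtained when the weights with $|i-j|>N$ are replaced by zero. The difference $h-h^N$ is nonrandom.

A weight $\beta_{i,j}$ contributes at most $C\beta_{i,j}$ to the capacities and fields at $i$ and $j$. So we can fix $T_N=CN^{2-\alpha}$, without reading any weight, such that

$$|h+\eta(S)-h^N|\le T_N\quad\text{for all }S,\tag{20}$$

where $\eta$ corresponds to $J'=J^N$.

We keep a set $Y$ of undecided nodes and the set $Z=\widehat S\setminus Y$. Initially $Y=\Omega$. For $N=1,2,4,\dots$, while $N<\sqrt n$, we perform the following stage.

1. Partition $V$ by a grid into blocks of side $N$. For a block $B$, let $B^*$ be the union of $B$ and the at most eight adjacent blocks.
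2. For every block find the two minimal cuts
$$\underline S_B=S^{Z}_{Y\cap B^*}(J^N,h^N-T_N),\qquad\overline S_B=S^{Z\cup Y}_{Y\cap B^*}(J^N,h^N+T_N).$$
3. After all blocks are processed, remove from $Y$ the nodes of each $B$ at which its two cuts agree. Add to $Z$ those of them that belong to $\underline S_B$.

At the end, read all weights incident to the remaining undecided nodes and compute $S_Y^Z(J,h)$. The blocks of one stage can be processed concurrently.

**Theorem 10.** *Under* (A), *the algorithm returns $\widehat{\mathbf m}$ for every vector of features on a square of $n$ pixels. If* (B) *also holds, the expected number of operations is at most $Ct_\alpha(n)$.*

For the proof, let $Y_N$ be the set of nodes $u$ such that

$$u\in S^+_{\Lambda(u,L)}(J^L,h^L+T_L)\setminus S^-_{\Lambda(u,L)}(J^L,h^L-T_L)$$

for all $L=1,2,4,\dots,N$. The event $u\in Y_N$ depends only on the features in $\Lambda(u,N)$. By (18) and (19),

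$$\mathsf P(u\in Y_N)\le CN^{2-\alpha}.\tag{21}$$

**Lemma 11.** *Let $N$ be a power of two, and let $y$ be the number of nodes of $Y_N$ in a square of side $N$. Then $\mathsf Ey\le CN^{4-\alpha}$ and $\mathsf Ey^3\le CN^{6-\alpha}$.*

*Proof.* The first bound follows from (21). Call an exponent $\gamma\ge1$ admissible if, for some $C$ and every $s$, we have $\mathsf P(y>CN^\gamma)\le C_sN^{-s}$, uniformly in the model and the square. The exponent 2 is admissible.

Suppose that $\gamma$ is admissible. Fix $\vartheta$ with $1/(\alpha-2)<\vartheta<1$, and let $L$ be the largest power of two not exceeding $N^\vartheta$. Divide the square into squares of side $L$. Since $Y_N\subseteq Y_L$, the number $y$ is at most the sum of the numbers of nodes of $Y_L$ in them.

Truncate these numbers at $CL^\gamma$. The probability that this changes any of them decays faster than every power of $N$. The truncated numbers split into nine families of independent variables, and the sum of their means is at most $CN^2L^{2-\alpha}\le CN$.

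For independent $X_j\in[0,a]$, the inequality $e^x\le1+2x$ on $[0,1]$ gives

$$\mathsf P\Big(\sum X_j>2\sum\mathsf EX_j+at\Big)\le e^{-t}.$$

Taking $t=N^{\gamma(1-\vartheta)/2}$ shows that $\max\{1,\gamma(1+\vartheta)/2\}$ is admissible. After finitely many steps we reach the exponent 1. Therefore $\mathsf Ey^3\le CN^2\,\mathsf Ey+C_sN^{6-s}$, and we take $s=\alpha$. □

*Proof of Theorem 10.* By (20) and Proposition 3, $\underline S_B\subseteq\widehat S\subseteq\overline S_B$. So every decision is correct, and the final cut is $\widehat S$.

The same proposition places $\widehat S$ between $S^-_{B^*}(J^N,h^N-T_N)$ and $S^+_{B^*}(J^N,h^N+T_N)$. Applying it again with each of these two sets in the role of $S$ gives

$$S^-_{B^*}(J^N,h^N-T_N)\subseteq\underline S_B,\qquad\overline S_B\subseteq S^+_{B^*}(J^N,h^N+T_N).$$

For $u\in B$ all nodes of $\Lambda(u,N)$ lie in $B^*$. Hence (2) shows that $Y\subseteq Y_N$ after stage $N$.

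Keep the undecided nodes in lists, one for each block. If $B^*$ contains $y$ of them, its two problems are constructed in $O(1+yN^2)$ operations. They are solved in $O(y^3)$ operations by the algorithm of [17].

The first stage costs $O(n)$. At a stage $N\ge2$, the set $B^*$ is covered by 36 squares of side $N/2$, so Lemma 11 bounds the expected cost of a block by $C(1+N^{6-\alpha})$. There are at most $4n/N^2$ blocks. The stage thus has expected cost at most $Cn(N^{-2}+N^{4-\alpha})$.

The last stage has $N\ge\sqrt n/2$. The final step costs $O(|Y|n+|Y|^3)$, whose expectation is at most $Cn^{3-\alpha/2}$ by Lemma 11. Summation over the stages completes the proof. □

**Optimality.** The order $t_\alpha(n)$ cannot be improved if only the bound (A) is known about the weights.

**Proposition 12.** *Let $\mathcal M=\{0,1\}$ and $\varphi(x)=|x|$. There is a model on the square of $n$ pixels, satisfying* (A) *and* (B), *on which every algorithm that is exact for all weights satisfying* (A) *reads at least $ct_\alpha(n)$ weights in expectation.*

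*Proof.* Let all weights be zero, let $\lambda_i=1$, and let the $f_i$ be independent Gaussian variables with mean $1/2$ and variance $\sigma^2$. Almost surely the output is $m_i=\mathbb 1_{(f_i>1/2)}$.

Fix $i$, and consider the pixels $j$ with $m_j\ne m_i$ for which $\beta_{i,j}$ was not read. The sum of $\beta|i-j|^{-\alpha}$ over them is at most $|2f_i-1|$. Otherwise we could raise these weights to their upper bounds. The run would be unchanged, but changing $m_i$ would lower the energy.

Let $N<\sqrt n$ be a power of two. The window $\Lambda(i,N)$ contains at least $N^2$ other pixels. With probability at least $cN^{2-\alpha}$, at least $N^2/2$ of them have the label opposite to $m_i$, and also $|2f_i-1|<\beta N^{2-\alpha}/4$. On this event at least $N^2/4$ of the weights $\beta_{i,j}$ are read.

The expected number of weights read with first index $i$ is therefore at least $c\sum_NN^{4-\alpha}$. Sum over $i$. □

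*Remark 2.* Proposition 12 does not exclude faster algorithms for weights with a known structure, such as translation invariance. The constants in Theorems 1 and 10 are large for weak noise, and we have not tried to optimize them.

## 5. Applications

Consider spins $s_x=\pm1$, $x\in\mathbb Z^2$, with the formal energy

$$-\sum_{\{x,y\}}\frac{s_xs_y}{\|x-y\|^{\alpha}}-\sum_x(b+\varepsilon\xi_x)s_x.$$

Here $\|\cdot\|$ is any norm and the $\xi_x$ are independent standard Gaussian variables. Let $s^{N,\pm}$ be the ground states in $\Lambda(0,N)$ with all exterior spins equal to $\pm1$. They are almost surely unique.

**Corollary 13.** *For all $\alpha>3$, $\varepsilon>0$, and $b\in\mathbb R$ there are $c,C>0$ such that*

$$cN^{2-\alpha}\le\mathsf P\big(s_0^{N,+}\ne s_0^{N,-}\big)\le CN^{2-\alpha}\qquad(N\ge1).$$

*The constant $C$ does not depend on $b$. The ground state magnetization $\lim_N\mathsf Es_0^{N,\pm}$ is a Lipschitz function of $b$.*

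*Proof.* After division by $2\varepsilon$, the model restricted to $\Lambda(0,2N)$ is a network whose parameter $\kappa$ does not depend on $b$ or $N$. The spins outside $\Lambda(0,2N)$ add a field of absolute value at most $CN^{2-\alpha}$ on $\Lambda(0,N)$. The upper bound follows from (18) and (19). The two monotone limits therefore coincide, and (16) gives the Lipschitz property.

For the lower bound, fix all $\xi_x$ with $x\ne0$. Then $s_0^{N,\pm}=1$ exactly when $b+\varepsilon\xi_0$ exceeds a threshold $a^\pm$, where $|a^\pm|\le\sum_{y\ne0}\|y\|^{-\alpha}$. Reversing the exterior from minus to plus raises all the effective fields. It raises the field at the origin by $2\sum_{|y|>N}\|y\|^{-\alpha}$. Hence $a^--a^+\ge cN^{2-\alpha}$. The density of $b+\varepsilon\xi_0$ is bounded below on the fixed bounded interval containing both thresholds, and the lower bound follows. □

Thus, for every $\alpha>3$ and every strength of the Gaussian disorder, the total influence of a distant boundary on the ground state has the same order as its direct coupling to the origin.

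## Bibliography

1. D. M. Greig, B. T. Porteous, and A. H. Seheult, *Exact maximum a posteriori estimation for binary images*, J. R. Statist. Soc. B **51** (1989), 271–279.
2. B. A. Zalesky, *Gibbs classifiers*, Theor. Probability and Math. Statist. **70** (2005), 41–51.
3. H. Ishikawa, *Exact optimization for Markov random fields with convex priors*, IEEE Trans. Pattern Anal. Mach. Intell. **25** (2003), 1333–1336.
4. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, Proc. 63rd IEEE Symposium on Foundations of Computer Science, 2022.
5. B. A. Zalesky, *Network flow optimization for restoration of images*, arXiv:math/0106180.
6. M. Aizenman and J. Wehr, *Rounding effects of quenched randomness on first-order phase transitions*, Comm. Math. Phys. **130** (1990), 489–528.
7. P. Dario, M. Harel, and R. Peled, *Quantitative disorder effects in low-dimensional spin systems*, Comm. Math. Phys. **405** (2024).
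8. M. Aizenman and R. Peled, *A power-law upper bound on the correlations in the 2D random field Ising model*, Comm. Math. Phys. **372** (2019), 865–892.
9. J. Ding and J. Xia, *Exponential decay of correlations in the two-dimensional random field Ising model*, Invent. Math. **224** (2021), 999–1045.
10. M. Aizenman, M. Harel, and R. Peled, *Exponential decay of correlations in the 2D random field Ising model*, J. Stat. Phys. **180** (2020), 304–331.
11. J. Ding, F. Huang, and J. Maia, *Phase transitions in low-dimensional long-range random field Ising models*, arXiv:2412.19281.
12. C.-E. Pfister, *On the symmetry of the Gibbs states in two dimensional lattice systems*, Comm. Math. Phys. **79** (1981), 181–188.
13. S. Armstrong, T. Kuusi, and J.-C. Mourrat, *Quantitative Stochastic Homogenization and Large-Scale Regularity*, Springer, Cham, 2019.
14. R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput. **35** (2006), 855–881.
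15. D. M. Topkis, *Minimizing a submodular function on a lattice*, Oper. Res. **26** (1978), 305–321.
16. D. Gale, *A theorem on flows in networks*, Pacific J. Math. **7** (1957), 1073–1082.
17. A. V. Goldberg and R. E. Tarjan, *A new approach to the maximum-flow problem*, J. ACM **35** (1988), 921–940.
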